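# The Exact Price of Black-Box Reductions from Average Reward to Discounted MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Wang and Yang (2022) learn an $\varepsilon$-optimal policy of a weakly communicating average reward MDP (AMDP) with one call to a solver for discounted MDPs (DMDPs). Up to logarithms, the call costs $H\varepsilon^{-3}$ samples per state-action pair, where $H$ bounds the optimal bias span. The minimax rate is now known to be $H\varepsilon^{-2}$. We show that no black-box reduction attains it. If each call is charged the minimax cost of the DMDP problem it poses, the best total price is
$$\Theta\big(\min\{H\varepsilon^{-3},\,H^2\varepsilon^{-2}\}\big),$$
with no logarithmic gap. The original reduction is therefore optimal whenever $\varepsilon\ge 1/H$. The lower bound allows adaptive choices of discount, accuracy, reward and available actions, and it gives the reduction both policies and Q-values. It holds on MDPs of polynomial size and diameter at most $H$. In contrast, under a uniform mixing assumption we give a black-box reduction of price $O(t_{mix}\varepsilon^{-2})$.

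## 1 Introduction

A standard way to solve an AMDP is to solve a DMDP with a long horizon. Jin and Sidford (2021) analysed this approach under uniform mixing. Wang, Wang and Yang (2022) showed that a bound $H$ on the optimal bias span is enough, and obtained a sample complexity of $\widetilde O(|\mathcal S||\mathcal A|H\varepsilon^{-3})$. Their argument uses only the accuracy guarantee of the DMDP solver, so it applies to any solver in any access model. They also gave a lower bound of order $|\mathcal S||\mathcal A|H\varepsilon^{-2}$, and suggested that a direct reduction might be unable to close the gap.

Zurek and Chen (2024) closed the gap by showing that one particular solver beats its worst-case guarantee on MDPs of small span. This settles the sample complexity but leaves the question about reductions open. A reduction could call the solver many times, mix short and long horizons, and use earlier value functions to reshape later rewards. Can such a scheme turn every minimax DMDP solver into a minimax AMDP algorithm?

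The answer depends on the parameter. For the mixing time it is yes. For the span and the diameter it is no, and we determine the loss up to a universal constant. Table 1 lists the results.

**Table 1.** Costs per state-action pair. The second column ignores logarithmic factors.

| Class | Minimax samples | One-call reduction | Black-box price (this work) |
|---|---|---|---|
| Span $\le H$ | $H\varepsilon^{-2}$ | $H\varepsilon^{-3}$ | $\Theta(\min\{H\varepsilon^{-3},H^2\varepsilon^{-2}\})$ |
| Span $\le H$, solver returns only a policy | $H\varepsilon^{-2}$ | $H\varepsilon^{-3}$ | $\Theta(H\varepsilon^{-3})$ |
| Diameter $\le D$ | $D\varepsilon^{-2}$ | $D\varepsilon^{-3}$ | $\Theta(\min\{D\varepsilon^{-3},D^2\varepsilon^{-2}\})$ |
| Mixing time $\le t_{mix}$ | $t_{mix}\varepsilon^{-2}$ | $t_{mix}\varepsilon^{-3}$ | $O(t_{mix}\varepsilon^{-2})$ |

### 1.1 Related works

Solving a DMDP to accuracy $\eta$ takes $\widetilde\Theta((1-\gamma)^{-3}\eta^{-2})$ samples per pair (Azar et al., 2013; Li et al., 2020). Zurek and Chen (2026a) obtain a policy and a Q-function together at this rate, with a single logarithmic factor.

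For AMDPs, the optimal rate was attained by Wang, Blanchet and Glynn (2024) for $t_{mix}$ and by Zurek and Chen (2024, 2026a) for $H$. These works refine the analysis of the plug-in solver. Zhang and Xie (2023) and Lee et al. (2025) gave model-free algorithms with leading term $H^2\varepsilon^{-2}$. Zurek and Chen (2026b) use reward shaping to improve this under a sharpness condition. All of these algorithms work directly with samples. We know of no earlier lower bound for reductions beyond the one implied by sample complexity.

Solving a long-horizon problem through short-horizon problems with modified rewards is the idea of $\kappa$-value iteration (Efroni et al., 2018) and of the proximal reward method (Jin et al., 2025). Our mixing-time reduction uses the same iteration. Our span-based upper bound combines the monotone updates of Sidford et al. (2018) with the truncated steps of Jin et al. (2024).

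Lee and Ryu (2025) prove iteration lower bounds for methods whose iterates satisfy a linear span condition. We impose no such condition, and our oracle solves an entire DMDP. Our adversary exploits the error tolerance, as in the statistical query model (Kearns, 1998). It reveals a random partition gradually, as in adaptivity lower bounds for optimization (Balkanski and Singer, 2018).

### 1.2 Approach

The hard MDP has about $D/\varepsilon$ hidden levels. Each ground state above the lowest level has one hidden action, its *ticket*, which descends one level and earns an expected bonus of order $\varepsilon$. Returning to the top costs order $D$. A good policy must therefore know the tickets on a constant fraction of the levels.

A solver returns a near-optimal action at every state, so one accurate call might seem to reveal all the tickets. We prevent this with actions that jump down to any lower level. If the horizon is $T$, a state far from the bottom loses almost nothing by jumping to about $T$ levels above the part already revealed and collecting tickets there. The solver can therefore answer without disclosing anything higher.

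This must hold for every reward the reduction might choose. We prove it by a symmetry argument: after $n$ Bellman updates, all levels at least $n$ above the revealed part still look alike.

A call with normalized accuracy much coarser than $\varepsilon$ then reveals nothing. A call with accuracy about $\varepsilon$ reveals about $T$ levels and costs $T\varepsilon^{-2}$. Each level thus costs $\varepsilon^{-2}$, for a total of $D\varepsilon^{-3}$. The argument stops applying when a call can detect a single ticket, and such a call costs $D^2\varepsilon^{-2}$.

## 2 Setting

**Markov decision process.** An MDP $M=(\mathcal S,\mathcal A,P,r)$ has finite state and action sets and a known reward $r:\mathcal S\times\mathcal A\to[0,1]$. We write $(Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s')$ and $sp(v)=\max v-\min v$. The norm $\|\cdot\|$ is the sup norm. Policies are stationary and may be randomized. A policy $\pi$ has transition matrix $P_\pi$, reward vector $r_\pi$ and limiting matrix $P_\pi^*$.

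**Discounted and average reward MDP.** For $\gamma\in(0,1)$, the horizon is $T=1/(1-\gamma)$ and the value functions are $V^\pi_\gamma$ and $V^*_\gamma$. The gain is $\rho^\pi=P^*_\pi r_\pi$. A policy is $\varepsilon$-optimal if $\rho^\pi\ge\rho^*-\varepsilon$ at every state.

In a weakly communicating MDP, $\rho^*$ is constant and the equation $\rho^*+h=\max_a(r+Ph)$ has a solution (Puterman, 1994). We say the MDP has *span at most $H$* if some solution has $sp(h)\le H$. The *diameter* is the maximum over pairs of states of the least expected time to travel from one to the other. An MDP of diameter at most $D$ has span at most $D$ (Bartlett and Tewari, 2009).

We use two standard facts:
$$\rho^\pi=P_\pi^*V_\gamma^\pi/T,\qquad \|V_\gamma^*-T\rho^*\|\le H.\tag{1}$$
The first follows from $P_\pi^*P_\pi=P_\pi^*$. For the second, $T\rho^*+h-\min h$ is a supersolution of the discounted Bellman equation and $T\rho^*+h-\max h$ is a subsolution.

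**DMDP oracles.** A *call* specifies:

- a discount $\gamma\in(0,1)$ and a normalized accuracy $\alpha\in(0,1]$;
- a reward $r':\mathcal S\times\mathcal A\times\mathcal S\to[0,1]$;
- a nonempty set $\mathcal B(s)\subseteq\mathcal A$ of allowed actions at each state.

Together with $P$, these define a DMDP with optimal values $V^*$ and $Q^*$. We define $Q^*(s,a)$ for every first action $a$, allowed or not. An answer consists of a table $\widehat Q$ and an allowed deterministic policy $\hat\pi$. It is *valid* if
$$\|\widehat Q-Q^*\|\le\alpha T\qquad\text{and}\qquad V^{\hat\pi}\ge V^*-\alpha T.$$
A *solver* is any rule that returns valid answers. The *price* of the call is $T/\alpha^2$, which is the minimax cost $T^3/\eta^2$ at accuracy $\eta=\alpha T$.

**Black-box reduction.** A reduction knows $\mathcal S,\mathcal A,r,\varepsilon$ and the parameter of the class. It may be randomized, adaptive and computationally unbounded, but it learns about $P$ only through calls. It is *correct* if, for every MDP in the class and every solver, it outputs an $\varepsilon$-optimal policy with probability at least $2/3$. Its price is the worst-case sum of the prices of its calls.

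The model includes policy evaluation, potential-based shaping (after rescaling the reward), and extrapolation across discounts. It excludes altering the transition kernel, sharing samples between calls, and assuming anything about the distribution of the solver's errors. Our upper bounds use only rewards of the form $r'(s,a)$ and never restrict actions.

## 3 Main results

**Theorem 1 (Upper bound).** For $H\ge1$ and $\varepsilon\in(0,1]$, there is a deterministic correct reduction for MDPs of span at most $H$ with price $O(\min\{H\varepsilon^{-3},H^2\varepsilon^{-2}\})$.

We state the lower bound in terms of horizons and accuracies, so that it can also be used for solvers with other costs. Let $\ln^+x=\max\{0,\ln x\}$ and $C=1500$.

**Theorem 2 (Lower bound).** Let $D\ge4$ and $0<\varepsilon\le2^{-10}$, and let $N$ be a positive integer. Consider MDPs of diameter at most $D$ with $|\mathcal S|,|\mathcal A|\le(DN/\varepsilon)^5$. Suppose that in every run on such an MDP, the horizons $T_i$ and accuracies $\alpha_i$ of a reduction satisfy
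$$\sum_iT_i\le N,\qquad \min_i\alpha_i\ge\frac{C\varepsilon}{D},\qquad \sum_iT_i\ln^+\frac{C\varepsilon}{\alpha_i}\le\frac{D}{130\,\varepsilon}.\tag{2}$$
Then for one such MDP and some solver, the output is $\varepsilon$-optimal with probability at most $1/4$. The solver is deterministic and keeps no memory between calls.

The parameter $N$ affects only the size of the instance.

**Corollary 3.** Let $D,\varepsilon$ be as above and $c=1/(130C^2)$. Every correct reduction for diameter at most $D$ has price greater than $c\min\{D\varepsilon^{-3},D^2\varepsilon^{-2}\}$, already on MDPs with $|\mathcal S|,|\mathcal A|\le(D/\varepsilon)^{15}$. The same holds for span at most $H$, with $H$ in place of $D$.

*Proof.* Suppose the price $p$ is at most this bound. We have $\sum_i T_i\le p$ and $\alpha_i\ge p^{-1/2}$. Since $\ln^+x\le x^2$, the last sum in (2) is at most $C^2\varepsilon^2p$. So (2) holds with $N=\lfloor D^2/\varepsilon^2\rfloor$, and the reduction is not correct. The claim for the span follows because the span is at most the diameter. ∎

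The instances have polynomial size, so extra factors of $\mathrm{polylog}(|\mathcal S||\mathcal A|H/\varepsilon)$ cannot bring a reduction down to the rate $H\varepsilon^{-2}$.

The reduction of Wang, Wang and Yang asks its solver only for a policy. With such a solver, their rate is optimal even when $\varepsilon<1/H$.

**Theorem 4 (Policy oracles).** Let $H\ge2$ and $0<\varepsilon\le1/20$. Suppose that calls use rewards $r'(s,a)$ and that the solver returns only $\hat\pi$. Then every correct reduction for span at most $H$ makes, in some run, a single call of price at least $H/(64000\,\varepsilon^3)$. Six states and two actions suffice.

## 4 Analysis

This section gives the constructions and derives the theorems. The remaining lemma proofs are in Appendix A.

### 4.1 Upper bound

One call with the true reward, $T=2H/\varepsilon$ and $\alpha=\varepsilon/2$ returns an $\varepsilon$-optimal policy, by (1). This is the reduction of Wang, Wang and Yang, and its price is $8H\varepsilon^{-3}$. It remains to achieve $O(H^2\varepsilon^{-2})$.

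**Lemma 5.** Given $v$ with $sp(v)\le B$ and $\theta\in(0,1]$, a reduction can compute $Pv$ to sup-norm error $\theta B$ at price $O(\theta^{-2})$.

Call $(V,\pi)$ a *$T$-certificate* if $V\le r_\pi+\gamma P_\pi V$, where $\gamma=1-1/T$. This implies $V\le V^\pi_\gamma\le V^*_\gamma$. The *error* of the certificate is $\|V^*_\gamma-V\|$.

**Lemma 6.** Let $T\ge2$ be a power of two. A $T$-certificate with error at most $5H$ can be turned into one with error at most $H$, at price $O(T^2)$.

*Proof idea.* Run value iteration with steps limited to $H/(2T)$. Changes over short time intervals are then small, so Lemma 5 estimates their products with $P$ cheaply.

*Proof of Theorem 1.* Start with $T=2$, $V=0$ and any policy. This certificate has error at most $2\le5H$.

Apply Lemma 6 and put $\mu=\min V$. By (1), $\mu\ge T\rho^*-2H$. If $T\ge2H/\varepsilon$, then $\rho^\pi\ge\mu/T\ge\rho^*-\varepsilon$ and we stop.

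Otherwise let $\gamma'=1-1/(2T)$. Since $\gamma'-\gamma=1-\gamma'$,
$$r_\pi+\gamma'P_\pi(V+\mu)\ge V+(\gamma'-\gamma)\mu+\gamma'\mu=V+\mu.$$
So $(V+\mu,\pi)$ is a $2T$-certificate. Its error is at most $2T\rho^*+H-2\mu\le5H$, and we repeat with $2T$. The prices form a geometric series with sum $O(H^2\varepsilon^{-2})$. ∎

### 4.2 Lower bound

Set
$$d=\frac D4,\qquad \ell=\Big\lfloor\frac{D}{16\varepsilon}\Big\rfloor,\qquad \beta=\frac4\ell,\qquad \zeta=\frac1{2\ell N},\qquad m=\zeta^{-4}.$$
The assumptions of Theorem 2 give
$$\ell\ge\max\{256,7d\},\qquad \frac\ell8\ge\frac{D}{130\varepsilon},\qquad \beta\le\frac{65\varepsilon}D,\qquad \beta d\le\frac12.$$
They also give $\zeta\le\zeta T\le\beta/8$ for $1\le T\le N$.

**The hidden data.** Let $U$ be a set of $\ell m$ indices. Partition it uniformly at random into blocks $U_0,\dots,U_{\ell-1}$ of size $m$. The *level* of $u\in U_j$ is $\lambda(u)=j$. Independently for each $u$, draw a uniform permutation $\sigma_u$ of $\{0,\dots,\ell-1\}$. We call $\sigma_u(a)$ the *label* of action $a$ at $u$.

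**The hard MDP $M$.** Each $u$ has a *ground state* $x_u$ with reward $1/2$ and a *prize state* $y_u$ with reward $1$. There is also a *hub* $z$ with reward $0$. Thus $|\mathcal S|=2\ell m+1\le(DN/\varepsilon)^5$. The actions are $0,\dots,|\mathcal S|-1$, and the transitions are as follows.

- At $x_u$, an action $a<\ell$ draws $v$ uniformly from level $\min\{\lambda(u),\sigma_u(a)\}$ and moves to $x_v$, with one exception. If $\sigma_u(a)=\lambda(u)-1$, the action is the *ticket*, and with probability $\beta$ it moves to $y_v$ instead.
- At $x_u$, an action $a\ge\ell$ moves to $z$.
- At $y_u$, every action moves to $x_u$ with probability $1/d$ and otherwise stays.
- At $z$, actions are identified with states. Action $s$ moves to $s$ with probability $1/(2d)$ and otherwise stays.

**Lemma 7.** $M$ has diameter at most $D$, and $\rho^*\ge\frac12+2\varepsilon$.

*Proof.* Any state reaches any other through the hub in expected time at most $d+1+2d\le D$.

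Consider the policy that moves from the hub to a prize state of level $\ell-1$, plays every ticket, and returns to the hub from level $0$. In expectation, a cycle spends $2d$ steps at the hub, $\ell$ steps at ground states, and $d(1+(\ell-1)\beta)\in[4d,5d]$ steps at prize states. Its gain is at least
$$\frac12+\frac d{\ell+7d}\ge\frac12+\frac d{2\ell}\ge\frac12+2\varepsilon.\qquad∎$$

**The truncated MDPs $M^R$.** For $0\le R<\ell$, define $M^R$ by the same rules with $\min\{\lambda,R\}$ in place of $\lambda$. Its top level is $U_{\ge R}=\bigcup_{j\ge R}U_j$, where the ticket has label $R-1$. Write $P^R$ for its kernel. Note that $M^{\ell-1}=M$.

Let $\mathcal F_R$ be generated by all the values $\min\{\lambda(u),R\}$ and $\min\{\sigma_u(a),R\}$. It determines $M^R$. Given $\mathcal F_R$, the remaining blocks form a uniform equipartition of $U_{\ge R}$. The permutations are independent of this partition and of each other. The conditional law of each $\sigma_u$ is invariant under permuting the labels $R,\dots,\ell-1$.

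**Balanced tests.** An *$R$-test* is a function $f(u,\sigma)\in[0,1]$ of an index and a permutation, where the function is determined by $\mathcal F_R$. Its mean is
$$\bar f=\frac1{|U_{\ge R}|}\sum_{u\in U_{\ge R}}\mathbb E[f(u,\sigma_u)\mid\mathcal F_R].$$
The test is *balanced* if, for every $j\ge R$, the average of $f(u,\sigma_u)$ over $U_j$ is within $\zeta$ of $\bar f$.

**Lemma 8.** An $R$-test fails to be balanced with probability at most $4\ell e^{-m\zeta^2/2}$.

*Proof.* Condition on $\mathcal F_R$ and fix $j$. By Hoeffding's inequality for sampling without replacement, the average of the conditional means over $U_j$ is within $\zeta/2$ of $\bar f$, except with probability $2e^{-m\zeta^2/2}$. Given the partition, the inequality for independent variables bounds the remaining deviation in the same way. Take a union bound over $j$. ∎

Let $\pi$ be a policy determined by $\mathcal F_R$, and put $g_t(u,\sigma)=\pi(\sigma^{-1}(t)\mid x_u)$. We call $\pi$ *$R$-blind* if the $R$-tests $g_t$ and $\sum_{t'\ge t}g_{t'}$ are balanced for all $R\le t<\ell$.

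**Lemma 9.** If $R\le\ell/8$ and $\pi$ is $R$-blind, then $\rho^\pi\le1/2$ at every state of $M$.

*Proof idea.* Above level $R$, a blind policy makes random jumps and finds only $O(\ln\ell)$ tickets between visits to the hub. Together with the $R$ tickets below, these do not pay for the time spent at the hub.

The next lemma is the main step. The *exact answer* to a call in $M^R$ consists of its optimal Q-function and its greedy allowed policy, with a fixed rule for ties.

**Lemma 10.** Let $R\le R'\le\ell/8$. Consider a call that is determined by $\mathcal F_R$ and has $T\le N$. There is a list of at most $\zeta^{-(2\ell+4)}$ tests, each an $R$-test or an $R'$-test, with the following property. If they are all balanced and
$$\alpha\ge2\beta d\,\gamma^{R'-R}+11\beta,$$
then the exact answer in $M^{R'}$ is valid for $M$.

*Proof of Theorem 2.* The solver returns the exact answer in $M^j$ for the least $j$ that makes this answer valid for $M$. Such a $j$ exists because $M^{\ell-1}=M$.

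Fix the random bits of the reduction. The index $j$ may itself carry information about the hidden data, so we take a union bound over all index sequences.

Let $J=(j_1,\dots,j_n)$, with $0\le n\le N$, have entries at most $\ell/8$. Put $R=\max J$, with $R=0$ for the empty sequence. Feed the reduction the exact answers in $M^{j_1},\dots,M^{j_n}$. Its next move is determined by $\mathcal F_R$.

- If this move is a call with $T\le N$, list the tests of Lemma 10 for every $R'\in[R,\ell/8]$.
- If it is an output, list the tests that make the output $R$-blind.
- Otherwise list nothing.

There are at most $\ell^{N+1}$ pairs $(J,R')$. Put $n_0=1/\zeta=2\ell N\ge512$. By Lemma 8, some listed test is unbalanced with probability at most
$$\ell^{N+1}\cdot n_0^{2\ell+4}\cdot4\ell e^{-n_0^2/2}\le n_0^{2n_0}e^{-n_0^2/2}<\tfrac14.$$

Suppose that all listed tests are balanced, and consider the actual run. It has at most $N$ calls. Put $k_i=\lceil T_i\ln^+(4\beta d/\alpha_i)\rceil$. Then $2\beta d\gamma_i^{k_i}\le\alpha_i/2$, and (2) gives $11\beta\le\alpha_i/2$. Also,
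$$k_i\le T_i\ln^+(4e\beta d/\alpha_i)\le T_i\ln^+(C\varepsilon/\alpha_i),$$
so $\sum_ik_i\le\ell/8$.

Let $R_i$ be the largest index used in the first $i$ answers, with $R_0=0$. Lemma 10 with $R=R_{i-1}$ and $R'=R_{i-1}+k_i$ shows inductively that $R_i\le k_1+\dots+k_i$. The output is therefore $R$-blind for some $R\le\ell/8$. By Lemmas 7 and 9, it is not $\varepsilon$-optimal.

Averaging over the random bits gives one choice of hidden data for which the success probability is at most $1/4$. ∎

### 4.3 Lower bound for policy oracles

*Proof of Theorem 4.* In this proof let $d=H/2$ and $q=20\varepsilon/d$. For $\theta\in\{0,1\}$, the MDP $M_\theta$ has states $o,p_0,p_1,p_0',p_1',y$. At $o$, action $i\in\{0,1\}$ moves to $p_i$. Elsewhere the transitions ignore the action, and the chain stays in place except as follows.

- $p_i$ moves to $p_i'$ with probability $q$.
- $p_i'$ leaves with probability $q$, going to $y$ if $i=\theta$ and to $o$ otherwise.
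- $y$ moves to $o$ with probability $1/d$.

The reward is $1$ at $y$ and $0$ elsewhere. Both MDPs are communicating.

Put $B=1+2/q$, so that $d\le B\le3/q$. A policy that chooses $\theta$ at $o$ with probability $\phi$ has gain $\phi d/(B+\phi d)$. If $\phi\le1/2$, it loses at least $d/(6B)\ge dq/18>\varepsilon$. So no policy is $\varepsilon$-optimal in both MDPs.

The optimal bias with $h(o)=0$ has maximum $d(1-\rho^*)\le d$ and minimum $-2\rho^*/q\ge-d$. Hence the span is at most $H$.

Fix a call. Away from $o$, it is optimal to maximize the immediate allowed reward. Let $v^i_\theta$ be the value at $o$, in $M_\theta$, of doing so and choosing $i$ at $o$.

Each such policy has $|V(y)-V(o)|\le d$, since $y$ reaches $o$ in expected time $d$. Started from $o$, it is at $p_i'$ at time $t$ with probability at most $\min\{1,tq\}$. The two kernels differ at no other state that it visits. Therefore
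$$|v_0^i-v_1^i|\le qd\sum_{t\ge0}\gamma^t\min\{1,tq\}\le Tqd\min\{1,qT\}.$$
An optimal policy for $M_0$ loses at most twice this amount at $o$ in $M_1$, and no more at other states. It is thus valid in both MDPs unless $\alpha<2qd\min\{1,qT\}$. In that case
$$\frac T{\alpha^2}>\frac1{4q^3d^2}=\frac H{64000\,\varepsilon^3}.$$
If the reduction makes no such call, the solver can answer identically in both MDPs. The reduction then succeeds with probability at most $1/2$ in one of them. ∎

## 5 Comparison of the Parameter Regimes

The parameters $H$, $D$ and $t_{mix}$ enter the minimax sample complexity in the same way. Theorem 1 and Corollary 3 show that $H$ and $D$ also behave alike for reductions. The mixing time behaves differently.

We say the mixing time is at most $t_{mix}$ if every deterministic policy $\pi$ has an invariant distribution $\nu_\pi$ with $\max_s\|P_\pi^{t_{mix}}(s,\cdot)-\nu_\pi\|_1\le1/2$.

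**Theorem 11.** For this class and $\varepsilon\in(0,1]$, there is a deterministic correct reduction of price $O(t_{mix}\varepsilon^{-2})$. It makes $O(\log(2/\varepsilon))$ calls, all with horizon $T=8t_{mix}$.

*Proof.* For a deterministic $\pi$, any two rows of $P_\pi^{t_{mix}}$ are within total variation distance $1/2$. Hence $\sum_{n\ge0}sp(P_\pi^nv)\le2t_{mix}\,sp(v)$. The matrix $K_\pi=(1-\gamma)(I-\gamma P_\pi)^{-1}$ therefore satisfies $sp(K_\pi v)\le sp(v)/4$.

Let $F(h)=\max_\pi(V_\gamma^\pi+K_\pi h)$ be the optimal value for the reward $r(s,a)+h(s)/T$. A segment from $h$ to $h'$ splits into finitely many intervals, on each of which one deterministic policy is optimal. Summing over these intervals gives
$$sp(F(h)-F(h'))\le sp(h-h')/4.$$

Start with $h_0=0$. At step $n$, make a call with reward $\frac12\big(r+(h_n-\min h_n)/T\big)$ and accuracy $\alpha_n=2^{-n}/80$. Put $\eta_n=T2^{-n}/40$. After rescaling, the answer gives a vector $h_{n+1}$ within $\eta_n$ of $F(h_n)$, and a policy $\pi_n$ with $V_\gamma^{\pi_n}+K_{\pi_n}h_n\ge F(h_n)-\eta_n$.

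Let $s_n=sp(F(h_n)-h_n)$. Then $s_0\le T/4$ and
$$s_{n+1}\le(s_n+2\eta_n)/4+2\eta_n,$$
so $s_n\le T2^{-n}/4$. Also $sp(h_n)\le\sum_{i<n}(s_i+2\eta_i)\le T$, so each reward lies in $[0,1]$.

For every $\pi$ and $h$ we have $P_\pi^*(V_\gamma^\pi+K_\pi h-h)=T\rho^\pi$. Consequently,
$$T\rho^*\le\max(F(h_n)-h_n),\qquad T\rho^{\pi_n}\ge\min(F(h_n)-h_n)-\eta_n.$$
So $\pi_n$ is $2^{-n}$-optimal. Stop when $2^{-n}\le\varepsilon$. The total price is $\sum_nT/\alpha_n^2=O(t_{mix}\varepsilon^{-2})$. ∎

## 6 Conclusion

Black-box reductions from AMDPs to DMDPs lose a factor of order $\min\{H,1/\varepsilon\}$ against the minimax sample complexity. A diameter bound does not remove this loss, while uniform mixing does. The one-call reduction of Wang, Wang and Yang is optimal for $\varepsilon\ge1/H$, and for all small $\varepsilon$ if the solver returns only policies. Our main construction uses polynomially many actions. We do not know whether Corollary 3 holds with a constant number of actions.

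## A Proofs of the lemmas

### A.1 Lemmas for the upper bound

*Proof of Lemma 5.* After an affine change we may assume $0\le v\le1$ and $B=1$. We construct tables $p_n\in[0,1]^{\mathcal S\times\mathcal A}$ with $\|p_n-Pv\|\le2^{-n}$, starting from $p_0=0$.

Take $\gamma=1/4$ and the reward $v(s)-p_n(s,a)/4$. It lies in $[-1/4,1]$, so rescaling it to $[0,1]$ changes the price by a constant factor. With $e=Pv-p_n$, this reward equals $(v-\gamma Pv)+\gamma e$. The first part telescopes in expectation under every policy, so
$$\big|Q^*(s,a)-v(s)-e(s,a)/4\big|\le\frac{\gamma^2}{1-\gamma}\|e\|=\frac{\|e\|}{12}.$$
Obtain $\widehat Q$ with error $2^{-n}/24$, at price $O(4^n)$. Let $p_{n+1}$ be $p_n+4(\widehat Q-v)$, clipped to $[0,1]$. Its error is at most $2^{-n}(\frac13+\frac16)=2^{-n-1}$. Stop when $2^{-n}\le\theta$. ∎

*Proof of Lemma 6.* Let $(V_0,\pi)$ be the given certificate and put $b=H/(2T)$. For $t=0,\dots,8T-1$, compute $p_t$ with $\|p_t-PV_t\|\le b/2$, as described below. Put $Q_t=r+\gamma p_t-b/2$ and
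$$V_{t+1}(s)=\max\Big\{V_t(s),\ \min\big\{V_t(s)+b,\ \max_aQ_t(s,a)\big\}\Big\}.$$
Wherever the value increases, reset $\pi(s)$ to a maximizing action. Since $Q_t\le r+\gamma PV_t$ and $V_{t+1}\ge V_t$, the pair remains a certificate.

Suppose the error of $V_t$ is at most $E$, where $E\ge H$. Then
$$\max_aQ_t\ge V_\gamma^*-\gamma E-b\ge V_\gamma^*-E+b,\qquad V_t+b\ge V_\gamma^*-E+b.$$
So the error of $V_{t+1}$ is at most $E-b$. After $8T$ steps it is at most $5H-8Tb=H$.

It remains to compute the $p_t$. By (1), $sp(V_0)\le7H$. Lemma 5 therefore gives $p_0$ with error $b/4$ at price $O(T^2)$.

For $t\ge1$, let $2^j$ be the largest power of two dividing $t$. The vector $V_t-V_{t-2^j}$ has entries in $[0,2^jb]$. Estimate its product with $P$ to error $w_jb$, where
$$w_j=\tfrac1{20}\big(2^j/(8T)\big)^{1/3},$$
and add the estimate to $p_{t-2^j}$. Unrolling this recursion uses each $j$ at most once. Since $\sum_jw_j<1/4$, the error of $p_t$ is at most $b/2$.

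Scale $j$ occurs $4T/2^j$ times, each at price $O(4^j/w_j^2)$. The total is
$$\sum_{2^j<8T}O(T^{5/3}2^{j/3})=O(T^2).\qquad∎$$

### A.2 Lemmas for the lower bound

An *excursion* is a maximal time interval spent away from the hub. It may be infinite. Within an excursion the level never increases, and every ground state after the first has an index freshly drawn from its level.

Let $\pi$ be $R$-blind with $R\le\ell/8$. By the symmetry of the labels, $\bar g_t\le1/(\ell-R)$ for $t\ge R$. An action keeps the chain at level $j$ exactly when its label is at least $j$. Since $\zeta\le1/(2\ell)$, at a uniformly drawn ground state of level $j>R$ we have
$$\Pr(\text{ticket})\le\frac{3}{2(\ell-R)}\le\beta,\qquad \Pr(\text{leave the level})\ge\frac{j-R}{\ell-R}-\zeta\ge\frac{j-R}{2(\ell-R)}.\tag{3}$$

*Proof of Lemma 9.* We count the tickets in one excursion. The first ground step contributes at most one, and levels $1,\dots,R$ contribute at most $R$. Apart from the first step, level $j>R$ is left by a ticket with probability at most $3/(j-R)$, by (3). The expected number of tickets is therefore at most
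$$1+R+3(1+\ln\ell)\le\ell/4,$$
where we used $\ell\ge256$.

The excursion may also start at a prize state. So it enters prize states at most $1+\beta\ell/4=2$ times in expectation, and spends expected time at most $2d$ in them.

Let $n_y$ and $n_z$ count the steps spent at prize states and at the hub among the first $n$ steps. The expected number of excursions begun is at most $1+\mathbb E[n_z]/(2d)$. Hence $\mathbb E[n_y]\le2d+\mathbb E[n_z]$. The expected total reward is $n/2+\mathbb E[n_y-n_z]/2\le n/2+d$. ∎

The proof of Lemma 10 uses two observations. Define $\mathrm{gap}(g)=\max_u|g(y_u)-g(x_u)|$.

**Changing the kernel.** Let $L\le K$ and $g:\mathcal S\to[0,B]$. Suppose that $u\mapsto g(x_u)/B$ is a balanced $L$-test. Then
$$\big|(P^Kg-P^Lg)(s,a)\big|\le\zeta B+\beta\,\mathrm{gap}(g)\cdot\mathbf 1\{a\text{ is a ticket at }s\text{ in exactly one of }M^K,M^L\}.\tag{4}$$
Indeed, only ground states with $a<\ell$ matter. Either the two models draw the next index from the same block, or $M^L$ draws it from $U_{\ge L}$ and $M^K$ draws it from a union of blocks inside $U_{\ge L}$. This accounts for $\zeta B$. A ticket changes the expectation by at most $\beta\,\mathrm{gap}(g)$. An action that is a ticket in both models has the same transition law in both.

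**Bounding the gap.** Let $\mathcal L$ be a Bellman optimality operator with kernel $P^K$, rewards in $[0,1]$ and any allowed sets. For $V:\mathcal S\to[0,T]$,
$$\mathrm{gap}(V)\le\min\{T,\ d(1+\|\mathcal LV-V\|)\}.\tag{5}$$
To see this, let $b_u$ be the best allowed reward at $y_u$, and let $\bar V=(1-1/d)V(y_u)+V(x_u)/d$. Then
$$(\mathcal LV-V)(y_u)=b_u-\bar V/T+\big(V(x_u)-V(y_u)\big)/d,$$
and $|b_u-\bar V/T|\le1$.

*Proof of Lemma 10.* Put $k=R'-R$. Let $V^*$, $\widetilde V$ and $V_0$ be the optimal values of the call in $M$, $M^{R'}$ and $M^R$ respectively. Let $(\widetilde Q,\tilde\pi)$ be the exact answer in $M^{R'}$. Define
$$r^K(s,a)=\sum_{s'}P^K(s'|s,a)\,r'(s,a,s'),\qquad b_u=\max_{a\in\mathcal B(y_u)}r^R(y_u,a).$$

For $w=(X_0,\dots,X_{\ell-1},Y_0,\dots,Y_{\ell-1},Z)\in[0,T]^{2\ell+1}$, a level $j$ and a label $t$, put
$$c_{j,w}(t)=\begin{cases}(1-\beta)X_t+\beta Y_t,&t=j-1,\\ X_{\min\{t,j\}},&\text{otherwise,}\end{cases}$$
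$$f_{j,w}(u,\sigma)=\max_{a\in\mathcal B(x_u)}\big\{r^R(x_u,a)+\gamma\,c_{j,w}(\sigma(a))\big\}.$$
For $a\ge\ell$, read $c_{j,w}(\sigma(a))$ as $Z$. Thus $f_{j,w}$ is the Bellman update at a ground state of level $j$, when $w$ lists the level averages of a value function and its value at the hub.

*The tests.* The list consists of:

1. $u\mapsto r'(s,a,x_u)$ for every $(s,a)$, both as an $R$-test and as an $R'$-test;
2. the $R$-tests $V_0(x_u)/T$, $V_0(y_u)/T$ and $b_u$, and the $R'$-test $\widetilde V(x_u)/T$;
3. the $R$-tests $f_{j,w}/T$, for all $j$ and all $w$ whose coordinates are multiples of $\zeta T$;
4. the tests that make $\tilde\pi$ $R'$-blind.

Their number is at most
$$2|\mathcal S|^2+4+\ell(1+1/\zeta)^{2\ell+1}+2\ell\le\zeta^{-(2\ell+4)}.$$
Assume they are all balanced. The function $f_{j,w}$ is 1-Lipschitz in $w$, and rounding to the grid moves $w$ by at most $\zeta T/2$. So for *every* $j$ and $w$, and every nonempty union $W$ of blocks inside $U_{\ge R}$,
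$$\Big|\frac1{|W|}\sum_{u\in W}f_{j,w}(u,\sigma_u)-\bar f_{j,w}\Big|\le2\zeta T.\tag{6}$$
Here $\bar f_{j,w}$ is computed with $w$ held fixed.

*Step 1: replace fixed points by $k$ updates.* By (4),
$$\|r^K-r^R\|\le\beta+\zeta\quad(K\ge R),\qquad \|r^{\ell-1}-r^{R'}\|\le\beta+\zeta.$$
Let $\mathcal L$ and $\widetilde{\mathcal L}$ be the Bellman optimality operators with kernels $P$ and $P^{R'}$, both using the reward $r^R$ and the sets $\mathcal B$. Their fixed points are within $T(\beta+\zeta)$ of $V^*$ and $\widetilde V$ respectively.

Put $V_n=\mathcal L^nV_0$ and $\widetilde V_n=\widetilde{\mathcal L}^nV_0$. By (5), $\mathrm{gap}(V_0)\le d$. By (4), each operator moves $V_0$ by at most $\beta d+\zeta T\le1$. Contraction now gives
$$\max\{\|V_k-V^*\|,\ \|\widetilde V_k-\widetilde V\|\}\le T\big(\beta d\gamma^k+\tfrac54\beta\big).\tag{7}$$
It also shows that successive iterates differ by at most $1$. By (5), every iterate has gap at most $G=\min\{T,2d\}$.

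*Step 2: the two sequences stay close for $k$ updates.* Let $w_n=(X^n,Y^n,Z^n)$ consist of the averages of $V_n(x_u)$ and $V_n(y_u)$ over the levels of $M$, together with $V_n(z)$. Define $\widetilde w_n$ from $\widetilde V_n$ and the levels of $M^{R'}$, setting unused coordinates to zero. Then
$$V_{n+1}(x_u)=f_{\lambda(u),w_n}(u,\sigma_u),\qquad \widetilde V_{n+1}(x_u)=f_{\min\{\lambda(u),R'\},\widetilde w_n}(u,\sigma_u).$$

Call a level $i$ of $M$ and a level $j$ of $M^{R'}$ *$n$-matched* if $i=j$ or $\min\{i,j\}\ge R+n$. Put $E=T(\beta+4\zeta T)$. We prove the following for $0\le n\le k$.

- **(a)** $|Z^n-\widetilde Z^n|\le E$. For every $n$-matched pair, $|X_i^n-\widetilde X_j^n|\le E$ and $|Y_i^n-\widetilde Y_j^n|\le E$.
- **(b)** $\|V_n-\widetilde V_n\|\le E+\beta G$.

For $n=0$, claim (b) is immediate, and the tests in item 2 bound the differences in (a) by $2\zeta T$. Assume both claims for some $n<k$, and let $(i,j)$ be $(n+1)$-matched.

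If $i=j\le R+n$, both levels are the block $U_i$, because $R+n<R'$. The values $c_{i,w_n}(t)$ and $c_{i,\widetilde w_n}(t)$ differ by at most $E$, and so do the hub values. Hence $|X_i^{n+1}-\widetilde X_j^{n+1}|\le\gamma E$.

Otherwise $i,j\ge R+n+1$. Let $\tau$ exchange the labels $i-1$ and $j-1$; it is the identity if $i=j$. We claim that for every label $t$,
$$|c_{i,w_n}(t)-c_{j,\widetilde w_n}(\tau(t))|\le E.$$
There are three cases.

- If $t=i-1$, both actions are tickets, and their target levels $i-1$ and $j-1$ are $n$-matched.
- If $t<R+n$, then $\tau(t)=t$, neither action is a ticket, and both target levels equal $t$.
- In the remaining case, neither action is a ticket and both target levels are at least $R+n$.

It follows that $|f_{i,w_n}(u,\sigma)-f_{j,\widetilde w_n}(u,\tau\circ\sigma)|\le\gamma E$ for all $u$ and $\sigma$. The map $\tau$ moves only labels that are at least $R$, so it preserves the conditional law of each $\sigma_u$. Therefore $|\bar f_{i,w_n}-\bar f_{j,\widetilde w_n}|\le\gamma E$. By (6),
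$$|X_i^{n+1}-\widetilde X_j^{n+1}|\le\gamma E+4\zeta T.$$

Next, $Y_i^{n+1}$ is the level average of $b_u$ plus $\gamma\big((1-1/d)Y_i^n+X_i^n/d\big)$, and likewise for $\widetilde Y_j^{n+1}$. The pair $(i,j)$ is also $n$-matched, so
$$|Y_i^{n+1}-\widetilde Y_j^{n+1}|\le\gamma E+2\zeta.$$
At the hub, (a) and (b) give
$$|Z^{n+1}-\widetilde Z^{n+1}|\le\gamma E+\beta G/(2d)\le\gamma E+\beta.$$
Each of these bounds is at most $\gamma E+E/T=E$. This proves (a) for $n+1$.

For (b), the two operators agree at prize states and at the hub. At $x_u$, an action with label $t$ has target levels $\min\{\lambda(u),t\}$ and $\min\{\lambda(u),t,R'\}$, which are $n$-matched. Its two continuation values differ by at most $E$, plus $\beta G$ if it is a ticket in only one model. Actions leading to the hub contribute a difference of at most $E$. This proves (b) for $n+1$.

In particular, $\|V_k-\widetilde V_k\|\le\frac52\beta T$. Together with (7),
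$$\|V^*-\widetilde V\|\le T(2\beta d\gamma^k+5\beta).\tag{8}$$

*Step 3: the Q-values.* Apply (4) to $\widetilde V$ with $L=R'$. With (8), this gives
$$\|Q^*-\widetilde Q\|\le(\beta+\zeta)+\|V^*-\widetilde V\|+(\zeta+\beta)T\le T(2\beta d\gamma^k+8\beta).$$

*Step 4: the policy.* Run $\tilde\pi$ in $M$ from a state $s$. The Bellman equation for $\widetilde V$ gives
$$V^{\tilde\pi}(s)-\widetilde V(s)=\mathbb E\sum_{t\ge0}\gamma^t\big[r^{\ell-1}-r^{R'}+\gamma(P-P^{R'})\widetilde V\big](s_t,a_t).$$
Call a step *exceptional* if it occurs at some $x_u$ with $\lambda(u)>R'$ and uses the label $R'-1$ or $\lambda(u)-1$. By (4) and (5), the bracket has absolute value at most $\frac54\beta$, plus $\beta\min\{T,d\}$ at exceptional steps.

In each excursion, at most one exceptional step uses the label $R'-1$, and at most one is the first ground step. The expected discounted number of excursions begun is at most $1+T/(2d)$.

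Every other exceptional step is a ticket played at a freshly drawn index of level above $R'$. At most one index is drawn per time step. Since $\tilde\pi$ is $R'$-blind, (3) shows that each draw leads to such a step with conditional probability at most $\beta$. We charge the step to the earlier time of the draw.

The expected discounted number of exceptional steps is thus at most $2+T/d+\beta T$. Hence
$$\|V^{\tilde\pi}-\widetilde V\|\le\tfrac54\beta T+\beta\min\{T,d\}\,(2+T/d+\beta T)\le6\beta T.$$
With (8), we obtain $V^*-V^{\tilde\pi}\le T(2\beta d\gamma^k+11\beta)\le\alpha T$. Together with Step 3, this shows that the answer is valid. ∎
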